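# A Polynomial Time Framework for Comparing Point Clouds Sampled from Manifolds of Bounded Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether two samples come from nearly isometric shapes amounts to estimating a Gromov–Hausdorff distance. Mémoli and Sapiro showed that a combinatorial quantity built from two random samples estimates this distance within a factor 7, plus an error proportional to a covering radius. They left its efficient approximation open. We consider closed connected Riemannian manifolds of fixed dimension, with fixed bounds on the absolute sectional curvature, the injectivity radius and the diameter. For this class and each fixed $\varepsilon>0$, we give a deterministic polynomial time algorithm with factor $2+\varepsilon$. It uses only the geodesic distances between sample points, and its additive error is quadratic in the covering radius and linear in the measurement error. We also prove that in every dimension at least 3, for suitable fixed bounds, no polynomial time algorithm achieves a factor sufficiently close to 1 unless P = NP.

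## Notation

| Symbol | Meaning |
|---|---|
| $\mathcal M(k,D)$ | The class of manifolds being compared, §1. |
| $d$, $\hat d$ | True and measured geodesic distance. |
| $\mathbb X,\mathbb Y$ | Point clouds of the manifolds $X,Y$, §3.1. |
| $r,\nu$ | Bounds on the covering radius and on the measurement error. |
| $\operatorname{dis}$ | Distortion of a map or correspondence. |
| $d_{\mathcal{GH}}$, $\delta$ | Gromov–Hausdorff distance, and $2d_{\mathcal{GH}}(X,Y)$. |
| $\log_p$ | Local inverse of the exponential map at $p$. |
| $\mathcal L$, $\mathcal L^*$ | The estimate of [14], and the one constructed here. |

## 1 Introduction

A scanned object, or a data set lying on a manifold, reaches us as a finite collection of points. To recognize the object regardless of how it has been bent, we must compare the intrinsic distances among these points with those of another collection. The conclusion should concern the two underlying objects, although the computation sees only their samples.

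The natural measure of dissimilarity for this task is the Gromov–Hausdorff distance. A *correspondence* between compact metric spaces $X$ and $Y$ is a set $\mathcal R\subset X\times Y$ which projects onto both factors. One has [4]

$$
d_{\mathcal{GH}}(X,Y)=\frac12\inf_{\mathcal R}\operatorname{dis}\mathcal R,\qquad
\operatorname{dis}\mathcal R=\sup_{(x,y),(x',y')\in\mathcal R}|d_X(x,x')-d_Y(y,y')|,
$$

and the infimum is attained. The distortion of a map is that of its graph.

Mémoli and Sapiro [14] brought this distance into point cloud recognition. They fix a net of covering radius at most $R$ in each of two manifolds and look for its best match in a random sample of the other. Their Theorem 1 and Corollary 4 lead to a quantity $\mathcal L$ which satisfies, with controlled probability,

$$
d_{\mathcal{GH}}(X,Y)-3R\le \mathcal L\le 7\,d_{\mathcal{GH}}(X,Y)+3R. \tag{1}
$$

This is their Equation (22). The definition of $\mathcal L$ involves exponentially many matchings. They propose a greedy substitute and leave its approximation guarantee open [14, Remark 8 and §3.6].

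Later work showed that the computational difficulty is real. For general metric spaces, and even for metric trees, approximating $d_{\mathcal{GH}}$ within a factor smaller than 3 is NP-hard [2, 17]. Polynomial time constant factors are known for finite subsets of the line, where Majhi, Vitter and Wenk obtain $5/4$ [13], and of the plane, where Majhi obtains a factor below 356 [12]. For curved shapes there are local optimization methods [3, 15] and convex relaxations [18], but we know of no earlier polynomial time method with a constant factor guarantee.

We work with the class $\mathcal M(k,D)$ of closed connected smooth Riemannian manifolds of dimension $k\ge2$ such that

$$
|\mathrm{sec}|\le1,\qquad \mathrm{inj}\ge1,\qquad \mathbf{diam}\le D .
$$

Any other fixed bounds on these three quantities reduce to these by scaling. Suppose that $X,Y\in\mathcal M(k,D)$ are sampled with covering radius at most $r$, and that the distances within each sample are known up to an error $\nu$. For fixed $k,D,\varepsilon$, Theorem 1 computes in polynomial time a number $\mathcal L^*$ with

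$$
d_{\mathcal{GH}}(X,Y)\le\mathcal L^*\le(2+\varepsilon)\,d_{\mathcal{GH}}(X,Y)+C(k,D)\,(r^2+\nu). \tag{2}
$$

On this class, (2) improves the factor, the order of the sampling error and the running time of (1). The factor depends neither on the dimension nor on the geometric bounds. Theorem 2 shows that some constant loss is necessary: for $k\ge3$ and a suitable $D$, factors close enough to 1 are NP-hard to achieve.

The main observation is that geodesic distance is almost affine near a pair of points whose connecting geodesic can be almost prolonged. On such pairs, improving a rough match is a linear program. The triangle inequality then controls all other pairs, at the price of a factor 2. The hardness proof uses those other pairs: points joined by many minimizing geodesics can encode nonconvex constraints.

Several ingredients have precedents. Guessing the images of a few points is standard in pattern matching [9, 12], and distances to a finite net are known to give bi-Lipschitz coordinates [11]. We smooth maps with Karcher's centers of mass [10], and our surjectivity argument is related to the use of the fundamental class in [1]. Reconstruction of a single manifold from distances is developed in [6, 7]. The interpolation step responsible for the term $r^2$ follows ideas in [3], [5] and [7, Appendix A]. The new contributions are the linear program with its guarantee, and the hardness construction.

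Section 2 contains the geometric estimates, and Section 3 the algorithm. Section 4 constructs the hard examples. Section 5 lists what remains open.

## 2 Theoretical Foundations

In §2 and §3, all manifolds belong to $\mathcal M(k,D)$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $k,D$ and may change from line to line. A subset is *$s$-dense* if every point is within distance $s$ of it. We begin with some classical facts.

**Proposition 1** ([10, 16]). *The following hold on every manifold in $\mathcal M(k,D)$.*

1. *The function $d(z,\cdot)$ is smooth, with Hessian bounded by $C$, where its value lies in $[1/100,9/10]$. On a ball of radius $s\le1/4$ about $z$, the Hessian of $d(z,\cdot)^2$ is twice the metric up to $O(s^2)$, and $\log_z$ changes distances by a factor $1+O(s^2)$.*

2. *If $\gamma:[0,\ell]\to X$ is a unit speed minimizing geodesic from $p$ to $q$, and $\ell\ge1/100$, then*
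$$
d(\exp_pv,\exp_qv')\le\ell-\langle\dot\gamma(0),v\rangle+\langle\dot\gamma(\ell),v'\rangle+C(|v|^2+|v'|^2).
$$

3. *Let $\mu$ be a finitely supported probability measure on a closed ball of radius at most $1/10$. Then $\int d(\cdot,y)^2d\mu(y)$ has a unique minimizer $b$, the* center *of $\mu$. It lies in the ball, depends continuously on the weights, and satisfies $\int\log_by\,d\mu=0$. Moreover $d(u,b)\le C|\int\log_uy\,d\mu|$ for every $u$ in the ball.*

4. *Balls of radius $s\le D$ have volume between $cs^k$ and $Cs^k$.*

Property 2 follows from Toponogov's hinge comparison, applied to the two halves of $\gamma$.

### 2.1 Regular Pairs

**Definition 1 (Regular Pair).** A pair $(p,q)$ is *$s$-regular* if, possibly after exchanging $p$ and $q$, there is a point $z$ such that

$$
d(p,q)\ge\tfrac18-s,\qquad d(q,z)\ge\tfrac18-s,\qquad d(p,q)+d(q,z)-d(p,z)\le s .
$$

The left side of the last inequality is the *excess* of $(p,q,z)$. If each of the three distances changes by at most $e$, the inequalities remain true with $s+3e$ in place of $s$.

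**Lemma 1.** *Let $s\le c$ and let $(p,q)$ be $s$-regular. Let $\mu,\mu'$ be finitely supported probability measures on the closed balls of radius $s$ about $p,q$, with centers $b,b'$. Then each of*

$$
\iint d(y,y')\,d\mu(y)\,d\mu'(y')\qquad\text{and}\qquad
\int d(y,q)\,d\mu(y)+\int d(p,y')\,d\mu'(y')-d(p,q)
$$

*equals $d(b,b')+O(s^{3/2})$.*

**Proof.** Let $\gamma:[0,\ell]\to X$ be a minimizing geodesic from $p$ to $q$. We first show that, for $|v|,|v'|\le s$,

$$
d(\exp_pv,\exp_qv')=\ell-\langle\dot\gamma(0),v\rangle+\langle\dot\gamma(\ell),v'\rangle+O(s^{3/2}). \tag{3}
$$

The upper bound is Property 2. For the lower bound, let $\tilde\gamma$ be a minimizing geodesic from $\tilde p=\exp_pv$ to $\tilde q=\exp_qv'$. Moving $z$ toward $q$ along a minimizing geodesic does not increase the excess, so we may assume $d(q,z)=1/10$. The excess of $(\tilde p,\tilde q,z)$ is at most $5s$.

Let $a$ be the sum of the terminal velocity of $\tilde\gamma$ and the gradient of $d(z,\cdot)$ at $\tilde q$. By Property 2, replacing $\tilde q$ with $\exp_{\tilde q}(-\tau a)$ decreases $d(\tilde p,\cdot)+d(z,\cdot)$ by at least $(\tau-2C\tau^2)|a|^2$. This decrease cannot exceed the excess. Taking $\tau=1/(4C)$ gives $|a|=O(\sqrt s)$.

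The same argument applies to $\gamma$. Since $d(z,\cdot)$ has bounded Hessian near $q$, the terminal velocities of $\gamma$ and $\tilde\gamma$ are $O(\sqrt s)$ apart in the Sasaki metric of the unit tangent bundle. By the Jacobi equation, the geodesic flow for times at most $D$ is $C$-Lipschitz in this metric. The two lengths differ by at most $2s$, so the initial velocities are also $O(\sqrt s)$ apart.

A loop of length $O(\sqrt s)$ has holonomy within $O(s)$ of the identity. Hence, at each end, the two velocities agree up to $O(\sqrt s)$ after parallel transport along the short geodesic joining their base points. Now apply Property 2 to $\tilde\gamma$ and the vectors $\log_{\tilde p}p$, $\log_{\tilde q}q$, which are the parallel transports of $-v,-v'$. This gives the lower bound in (3).

The pair $(b,b')$ is $7s$-regular, and all points in the statement lie within $2s$ of $b$ or of $b'$. Expand every distance by (3) at $(b,b')$. The terms linear in $\log_by$ and $\log_{b'}y'$ integrate to zero, and those linear in $\log_bp$ and $\log_{b'}q$ cancel. $\square$

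### 2.2 From Regular Pairs to All Pairs

**Lemma 2.** *Let $s\le c$, and let $f:X\to Y$ be continuous, with $\operatorname{dis}f\le s$ and $s$-dense image. Suppose that $|d(fx,fx')-d(x,x')|\le\lambda$ for all $3s$-regular pairs $(x,x')$. Then $f$ is onto and $\operatorname{dis}f\le2\lambda$. In particular $d_{\mathcal{GH}}(X,Y)\le\lambda$.*

**Proof.** Cover $Y$ by finitely many open balls $B(fx_i,2s)$, and take a subordinate partition of unity $(\chi_i)$. The points $x_i$ with $\chi_i(y)>0$ are within $5s$ of one another. Let $g(y)$ be their center, with weights $\chi_i(y)$. Then $g$ is continuous and $d(fg(y),y)\le8s<1$. So $fg$ is homotopic to the identity of $Y$, has degree one modulo 2, and is onto. Hence $f$ is onto.

Every point of either space now has a partner in the other under the graph of $f$. Consider three consecutive points on a minimizing geodesic of either space, with both gaps at least $1/8$. Each of the two consecutive pairs is, or has as partners, a $3s$-regular pair of $X$. Its distance therefore changes by at most $\lambda$ on passing to partners.

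Let $a\le a'$ be the two numbers $d(x,x')$ and $d(fx,fx')$. If $a\ge1/4$, split a minimizing geodesic joining the shorter pair at its midpoint. Passing to partners and using the triangle inequality gives $a'\le a+2\lambda$.

If $a<1/4$, then $a'<1/2$. Prolong the geodesic joining the longer pair by $1/8$ to a point $z$, and then by another $1/8$. It remains minimizing because $\mathrm{inj}\ge1$. The distances $a'+1/8$ and $1/8$ from the original endpoints to $z$ each change by at most $\lambda$ on passing to partners. The triangle inequality gives $a\ge a'-2\lambda$. $\square$

### 2.3 Locating a Point by Distances

**Lemma 3.** *There is a small rational $\rho=\rho(k,D)>0$ with the following property. If $|d(p_i,p_j)-\rho|\le10\rho^2$ for $0\le i<j\le k$, and $y,y'$ are within $20\rho$ of $p_0$, then*

$$
d(y,y')\le C\max_i|d(y,p_i)-d(y',p_i)| .
$$

**Proof.** Call the maximum $e$, and put $w=\log_yy'$ and $a_i=\log_yp_i$. By Property 1,

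$$
d(y',p_i)^2-d(y,p_i)^2=-2\langle a_i,w\rangle+|w|^2+O(\rho^2|w|^2).
$$

Subtracting the case $i=0$ gives $|\langle a_i-a_0,w\rangle|\le C\rho e+C\rho^3|w|$. The Gram matrix of the $k$ vectors $a_i-a_0$ is $\frac12\rho^2(I+\mathbf 1\mathbf 1^T)+O(\rho^3)$. Thus $\max_i|\langle a_i-a_0,w\rangle|\ge c\rho|w|$ for small $\rho$, and the claim follows. $\square$

## 3 Computational Foundations

The algorithm refines the samples, lists a polynomial number of rough matches, and improves each of them by a linear program.

### 3.1 Refining the Point Clouds

**Definition 2 (Point Cloud).** An *$(r,\nu)$-cloud* of $X$ is a finite $r$-dense family $\mathbb X$ of points of $X$, together with a symmetric rational matrix $\hat d$ with zero diagonal such that $|\hat d-d|\le\nu$ on $\mathbb X\times\mathbb X$. An algorithm receives only $\hat d$ and the rational numbers $r,\nu$.

**Lemma 4.** *Let $r,\nu\le c$. From an $(r,\nu)$-cloud with $m$ points one can compute, in polynomial time, a $(\sigma,\sigma)$-cloud of the same manifold with $O(m^2)$ points, where $\sigma=C(r^2+\nu)$.*

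**Proof.** There is nothing to do if $\nu\ge r$. Otherwise keep a maximal subfamily with mutual $\hat d$-distances at least $2r$. It is $r$-separated and $4r$-dense.

The new points are the centers of all tuples $x_0,\dots,x_k$ from this subfamily with $\hat d(x_0,x_i)\le40r$, taken with all probability weights $\alpha_i$ which are multiples of $1/\lceil1/r\rceil$. Repetitions are allowed, and a center is stored as its tuple and weights. By Property 4 there are $O(mr^{-k})$ new points, and $m\ge cr^{-k}$.

*Density.* Let $u\in X$. For each unit vector $\theta\in T_uX$, the subfamily has a point $x$ within $4r$ of $\exp_u(10r\theta)$, and then $\langle\log_ux,\theta\rangle>0$. So $0$ is a convex combination of vectors $\log_ux$ with $d(u,x)\le14r$. By Carathéodory's theorem $k+1$ of them suffice. After rounding the weights, $|\sum\alpha_i\log_ux_i|=O(r^2)$. By Property 3, a new point lies within $O(r^2)$ of $u$.

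*Short distances.* For new points $b,b'$ whose tuples satisfy $\hat d(x_0,x_0')\le1/10$, put

$$
e(b,b')=\max_z\Big|\sum_i\alpha_i\hat d(x_i,z)-\sum_i\alpha_i'\hat d(x_i',z)\Big|,
$$

where $z$ ranges over the original points with $\hat d(z,x_0),\hat d(z,x_0')\in[1/5,1/2]$. Taylor expansion at the centers shows that the two sums are $d(b,z)$ and $d(b',z)$, up to $O(r^2+\nu)$. Thus $e(b,b')\le d(b,b')+O(r^2+\nu)$.

For the reverse inequality, prolong the geodesic from $b$ to $b'$ by $1/4$, to a point $z_0$. The function $d(b,\cdot)-d(b',\cdot)$ attains its maximum $d(b,b')$ at $z_0$, and has bounded Hessian nearby. At an original point within $r$ of $z_0$ it is therefore at least $d(b,b')-O(r^2)$. Hence $e(b,b')=d(b,b')+O(r^2+\nu)$.

*All distances.* Join each such pair by an edge of weight $e(b,b')+C(r^2+\nu)\ge d(b,b')$, and compute shortest paths. They never underestimate $d$. They overestimate it by $O(r^2+\nu)$ at most: cut a minimizing geodesic into $O(1)$ pieces of length at most $1/20$, and move the division points to nearest new points. $\square$

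### 3.2 Finding Rough Matches

Let $\mathbb X,\mathbb Y$ be $(\sigma,\sigma)$-clouds with at most $N$ points each, and put $\delta=2d_{\mathcal{GH}}(X,Y)$. For the analysis, fix an optimal correspondence. Define $\phi:\mathbb X\to\mathbb Y$ by sending each point to a cloud point within $\sigma$ of one of its partners. Then

$$
\operatorname{dis}\phi\le\delta+2\sigma,\qquad \phi(\mathbb X)\text{ is }(\delta+2\sigma)\text{-dense in }Y. \tag{4}
$$

We use a large constant $L\ge10$ and a small constant $t_0$, chosen in that order. Given $t\in[\sigma,t_0]$, call $F:\mathbb X\to\mathbb Y$ *admissible* if, as measured by $\hat d$, its distortion is at most $Lt$ and its image is $Lt$-dense in $\mathbb Y$.

**Lemma 5.** *For each $t\in[\sigma,t_0]$ one can list $O(N^{k+1})$ admissible maps with $O(N^{k+3})$ arithmetic operations. If $\delta\le t$, one of the listed maps satisfies $\hat d(Fx,\phi x)\le Lt$ for all $x\in\mathbb X$.*

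**Proof.** Let $P\subset\mathbb X$ be maximal with mutual $\hat d$-distances at least $\rho^2$. For small $t_0$, it has $O(1)$ points and is $2\rho^2$-dense. A *frame* is a tuple $p_0,\dots,p_k$ in $P$ with $|\hat d(p_i,p_j)-\rho|\le5\rho^2$ for $i\ne j$. It *sees* $x$ if $\hat d(p_0,x)\le10\rho$. Every $u\in X$ has a frame with $d(u,p_0)\le2\rho^2$: exponentiate a regular simplex of side $\rho$ with one vertex at $0\in T_uX$, and round to $P$.

Order $P$ by starting with a frame and repeatedly appending a point seen by a frame of earlier points. This exhausts $P$. Indeed, when the process stops, let $W$ be the set of points within $2\rho^2$ of the first vertex of a frame of listed points. If $u\in W$ and $d(u,u')\le\rho$, all vertices of a frame for $u'$ are seen, hence listed. So $u'\in W$, and connectedness gives $W=X$.

Let $\mathbb Y'\subset\mathbb Y$ be maximal with mutual $\hat d$-distances at least $2t$. It is $t$-separated, and each point of $\mathbb Y$ is within $3t$ of it. Enumerate, one point of $P$ at a time, all maps $\pi:P\to\mathbb Y'$ of $\hat d$-distortion at most $11t$.

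There are at most $N^{k+1}$ choices for the first frame. Each later point is seen by a frame of earlier points, and Lemma 3 applies to the image of that frame. The possible images of the later point therefore form a $t$-separated set of diameter $O(t)$. There are $O(1)$ of them, so the search tree has $O(N^{k+1})$ nodes.

For each $\pi$, let $F(x)$ minimize $\max_{p\in P}|\hat d(x,p)-\hat d(y,\pi p)|$ over $y\in\mathbb Y$. List $F$ if it is admissible.

Suppose $\delta\le t$. By (4), rounding $\phi|_P$ to $\mathbb Y'$ gives one of the enumerated maps $\pi$. For this $\pi$, the quantity being minimized is at most $8t$ at $y=\phi(x)$, hence also at $F(x)$. Lemma 3, applied to the image of a frame which sees $x$, gives $d(Fx,\phi x)=O(t)$, with a constant independent of $L$. By (4), this $F$ is admissible and has the required property if $L$ is large enough. $\square$

### 3.3 The Linear Program

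Let $F$ be admissible. The unknowns are a number $\lambda\ge0$ and, for each $x\in\mathbb X$, a probability vector $\mu_x$ on $\{y\in\mathbb Y:\hat d(y,Fx)\le Lt\}$. For each pair $(x,x')$ which is $50Lt$-regular in $(\mathbb X,\hat d)$, impose

$$
\Big|\sum_y\mu_x(y)\,\hat d(y,Fx')+\sum_{y'}\mu_{x'}(y')\,\hat d(Fx,y')-\hat d(Fx,Fx')-\hat d(x,x')\Big|\le\lambda. \tag{5}
$$

Let $\lambda_F$ be the least feasible value of $\lambda$.

**Proposition 2.** *There is a constant $C_0$ such that every admissible $F$ satisfies*

$$
\delta\le U(F,t):=2\lambda_F+C_0(t^{3/2}+\sigma).
$$

*If $\hat d(Fx,\phi x)\le Lt$ for all $x$, then also $U(F,t)\le2\delta+O(t^{3/2}+\sigma)$.*

**Proof.** Let $b_x$ be the center of $\mu_x$. For each constrained pair, $(Fx,Fx')$ is $O(t)$-regular in $Y$. By Lemma 1, the expression inside the absolute value in (5) equals

$$
d(b_x,b_{x'})-d(x,x')+O(t^{3/2}+\sigma). \tag{6}
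$$

The second assertion follows from (4) and (6) by taking $\mu_x$ to be the unit mass at $\phi(x)$.

For the first, take an optimal solution. Since $d(b_x,Fx)\le Lt+\sigma$, the map $x\mapsto b_x$ has distortion at most $4Lt$. Choose a partition of unity $(\chi_x)$ on $X$ subordinate to the balls $B(x,2\sigma)$. For $u\in X$, the points $b_x$ with $\chi_x(u)>0$ are within $5Lt$ of one another. Let $f(u)$ be their center, with weights $\chi_x(u)$. It is within $5Lt$ of each of them. The map $f:X\to Y$ is continuous, and the triangle inequality shows that it has distortion at most $15Lt$ and $15Lt$-dense image.

Let $(u,u')$ be $45Lt$-regular. If $\chi_x(u)\chi_{x'}(u')>0$, then $(x,x')$ is a constrained pair: passing to cloud points and to $\hat d$ changes each distance in Definition 1 by at most $5\sigma$. Also, $(fu,fu')$ is $90Lt$-regular. Lemma 1 gives

$$
d(fu,fu')=\sum_{x,x'}\chi_x(u)\chi_{x'}(u')\,d(b_x,b_{x'})+O(t^{3/2}).
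$$

By (5) and (6), this differs from $d(u,u')$ by at most $\lambda_F+O(t^{3/2}+\sigma)$. Lemma 2 completes the proof. $\square$

### 3.4 The Approximation Guarantee

**Theorem 1.** *Fix $k\ge2$ and $D$. There is $C=C(k,D)$ such that for each $\varepsilon\in(0,1)$ a deterministic algorithm, given $(r,\nu)$-clouds of $X,Y\in\mathcal M(k,D)$ with at most $m$ points each, returns $\mathcal L^*$ with*

$$
d_{\mathcal{GH}}(X,Y)\le\mathcal L^*\le(2+\varepsilon)\,d_{\mathcal{GH}}(X,Y)+C(r^2+\nu).
$$

*Its running time is at most $C(k,D,\varepsilon)\,m^{2k+O(1)}$ times a polynomial in the bit length of the input numbers. The $O(1)$ in the exponent is absolute.*

**Proof.** If $r^2+\nu$ exceeds a small constant, return $D$. Otherwise apply Lemma 4 to obtain clouds with $N=O(m^2)$ points and $\sigma\le t_0/2$.

For each $t\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $t\le t_0$, and each $F$ listed by Lemma 5, compute $U(F,t)$, rounded up by at most $\sigma$. This takes $O(N^{k+1}\log N)$ linear programs, each with $O(N^2)$ variables and constraints. Every value is at least $\delta$. If $\delta\le t_0/2$, the first scale $t\ge\delta$ produces a value at most

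$$
2\delta+C_1(\delta^{3/2}+\sigma).
$$

This is at most $(2+\varepsilon)\delta+C_1\sigma$ whenever $\delta\le\delta_0:=\min\{t_0/2,(\varepsilon/C_1)^2\}$.

We add one more value to handle larger $\delta$. For $\tau\ge2\sigma$, maximal subfamilies with mutual $\hat d$-distances at least $\tau$ are $2\tau$-dense and have $O(1+\tau^{-k})$ points. Exhaustive search over their correspondences gives a number $U_0$ with $\delta\le U_0\le\delta+C_2\tau$. Take $\tau=\max\{\delta_0/C_2,2\sigma\}$. The number of correspondences is then bounded in terms of $k,D,\varepsilon$, and $U_0\le2\delta+2C_2\sigma$ if $\delta>\delta_0$.

Return half the minimum of all the values computed. $\square$

**Corollary 1.** *Sample $m\ge2$ independent uniform points from each of $X,Y\in\mathcal M(k,D)$, with distances known up to $\nu$, and let $p\in(0,1)$. For fixed $k,D,\varepsilon$, one can compute in polynomial time a number $\mathcal L^*$ such that, with probability at least $p$,*

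$$
d_{\mathcal{GH}}(X,Y)\le\mathcal L^*\le(2+\varepsilon)\,d_{\mathcal{GH}}(X,Y)+C\Big(\frac1m\log\frac m{1-p}\Big)^{2/k}+C\nu .
$$

**Proof.** Take $r$ to be a large constant times $(m^{-1}\log(m/(1-p)))^{1/k}$. We may assume $r\le D$. Each manifold has an $r/2$-dense set with at most $Cr^{-k}\le m$ points. A given ball of radius $r/2$ contains no sample with probability at most $e^{-cmr^k}$. By a union bound, both samples are $r$-dense with probability at least $p$. Apply Theorem 1. $\square$

**Remark 1.** Consider the task in [14, §3.4] of distinguishing $d_{\mathcal{GH}}=0$ from $d_{\mathcal{GH}}\ge\Delta$, for small $\Delta$. On $\mathcal M(k,D)$, with $\nu\le c\Delta$, Corollary 1 needs $O\big(\Delta^{-k/2}\log\frac1{\Delta(1-p)}\big)$ samples. For surfaces, the prescription in [14] asks for at least a constant times $\Delta^{-2}\log(1/\Delta)/(1-p)$.

**Remark 2.** Even the exact distance between the original samples does not have quadratic error. By [1, Theorem 1(b)], two samples of one closed manifold, with covering radii exactly $r$ and at most $r/4$, are at Gromov–Hausdorff distance at least $r/4$ when $r$ is small.

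## 4 Hard Examples

Fix $k\ge3$. Deciding whether a graph $G$ of maximum degree 4 is 3-colorable is NP-complete [8]. We encode this problem in two small perturbations of one fixed manifold. From now on, constants are independent of $G$, and $o(\cdot)$ is uniform as the number $n$ of vertices grows. We may add isolated vertices to make $n$ large.

### 4.1 A System of Inequalities

Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors with sum zero. Give each vertex $v$ three *nodes* $v,v',v''$, and give each node $p$ an unknown $w_p\in\mathbb R^2$. For all $i,j\in\{1,2,3\}$, all vertices $v$ and all edges $v\bar v$, require

$$
\omega_i\cdot w_{v'}+\omega_j\cdot w_{v''}\le0,\qquad
-\omega_i\cdot w_v+\omega_i\cdot w_{v''}\le\tfrac12,\qquad
\omega_i\cdot w_v+\omega_i\cdot w_{\bar v}\le\tfrac12, \tag{7}
$$

$$
-|w_v|-|w_{v'}|\le-1. \tag{8}
$$

Since $\max_i\omega_i\cdot w\ge|w|/2$, the first family forces $w_{v'}=w_{v''}=0$. The second places $w_v$ in the triangle with vertices $\omega_i$, and (8) makes it one of those vertices. The third says that adjacent vertices of $G$ make different choices. Thus the solutions are exactly the proper 3-colorings.

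This equivalence is stable. There is $\zeta\in(0,1/100)$ such that the following holds:

> **(S)** Replace each coefficient vector in (7) by a unit vector within $\zeta$ of it, and increase all right sides of (7) and (8) by $10\zeta$. For any solution, rounding each $w_v$ to a nearest $\omega_i$ gives a proper coloring.

It suffices to check this on the six nodes belonging to one edge. The first two families of (7) bound the perturbed solutions uniformly. A sequence of counterexamples with $\zeta\to0$ would therefore subconverge to an exact solution, which is a contradiction.

Greedily assign one of 17 labels to each vertex, so that distinct vertices at distance at most 2 have different labels. The *type* of a node is its label together with its number of primes. There are 51 types, and the nodes which share an inequality with a given node have distinct types.

Call the inequalities (7) *$Y$-bars* and the inequalities (8) *$X$-bars*. All bars between a given pair of types are of the same kind. To each bar $e$ with nodes $p,q$, assign unit vectors $\theta_{e,p},\theta_{e,q}$. For a $Y$-bar these are within $\zeta$ of its coefficient vectors, and for an $X$-bar they are arbitrary. Choose them once and for all, depending only on the two types and the indices $i,j$, so that the vectors belonging to one type are pairwise nonparallel. Let $c_e$ be the right side of the inequality plus $4\zeta$.

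**Lemma 6.** *There are constants $A>0$ and $\eta\in(0,1)$ such that, if $G$ is 3-colorable, each node $p$ has a correspondence $\mathcal R_p\subset\mathbb R^2\times\mathbb R^2$ with the following properties.*

1. *Every $(u,w)\in\mathcal R_p$ satisfies $|u-w|\le A$.*
2. *If $e$ is a $Y$-bar with nodes $p,q$ and vectors $\theta,\theta'$, then for all $(u,w)\in\mathcal R_p$ and $(u',w')\in\mathcal R_q$,*
$$
\theta\cdot w+\theta'\cdot w'\le c_e+\max\{\theta\cdot u+\theta'\cdot u',\ (1-\eta)(|u|+|u'|)\}. \tag{9}
$$
3. *For an $X$-bar, (9) holds with $(u,u')$ and $(w,w')$ exchanged.*

**Proof.** Let $(w_p^*)$ solve (7) and (8). Put $c_{e,p}=\theta_{e,p}\cdot w_p^*+\zeta$ for a $Y$-bar, and $c_{e,p}=-|w_p^*|+\zeta$ for an $X$-bar. Then $|c_{e,p}|\le2$ and $c_{e,p}+c_{e,q}\le c_e$.

A node $p$ lies on at most one $X$-bar $e$. Put $u_p^*=-3\theta_{e,p}$ if there is one, and otherwise let $u_p^*$ be any vector of length 3. We have

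$$
c_{e,p}-\zeta\ge
\begin{cases}
\max\{\theta_{e,p}\cdot w_p^*,\,-|u_p^*|\}&\text{for a $Y$-bar},\\
\max\{\theta_{e,p}\cdot u_p^*,\,-|w_p^*|\}&\text{for an $X$-bar}.
\end{cases} \tag{10}
$$

Put $B=A-2$. We will arrange that for each $Y$-bar $e$ at $p$, with $\theta=\theta_{e,p}$, every $(u,w)\in\mathcal R_p$ satisfies (a) and at least one of (b), (c):

- (a) $\theta\cdot(w-u)\le c_{e,p}+B$;
- (b) $\theta\cdot(w-u)\le c_{e,p}-B$;
- (c) $\theta\cdot w\le c_{e,p}+(1-\eta)|u|$.

For $X$-bars we require the same with $u,w$ exchanged. These conditions imply (9): if one end satisfies (b), add (a) at the other end, and otherwise add (c) at both ends.

Choose $\beta\in(0,1)$ so that distinct vectors of one type have inner product at most $\beta$ in absolute value, and their cones $K_\theta=\{u:\theta\cdot u>\beta|u|\}$ are disjoint. Put $\kappa=(1-\beta)/4$ and $T=4/\kappa$. Choose $A$ so that $B\ge\max\{2T+3,\beta A\}+2$. Finally choose $\eta\le\min\{\zeta/(T+3),\,\kappa/A\}$.

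Write $w_p^*=|w_p^*|\omega$ with $|\omega|=1$, and put $s(u)=\min\{A,\kappa|u|\}$. Pair each $u$ with

$$
w=\begin{cases}
w_p^*+|u|\omega&\text{if }|u|\le T,\\
u-s(u)\theta&\text{if }|u|>T\text{ and }u\in K_\theta\text{ for a $Y$-bar at }p,\\
u+s(u)\theta&\text{if }|u|>T\text{ and }u\in K_\theta\text{ for an $X$-bar at }p,\\
u&\text{otherwise.}
\end{cases}
$$

The choice of $A$ gives $|u-w|\le A$ and (a). Fix a bar at $p$, with vector $\theta$. There are three cases to check.

*Case $|u|\le T$.* By (10), we have $\theta\cdot w\le c_{e,p}-\zeta+|u|$ for a $Y$-bar. For an $X$-bar we have $\theta\cdot u\le|w|-|w_p^*|\le c_{e,p}-\zeta+|w|$. Since $|u|,|w|\le T+3$, condition (c) follows.

*Case $|u|>T$ and $u\notin K_\theta$.* Here $|w-u|\le\kappa|u|$. Both $\theta\cdot u$ and $\theta\cdot w$ are at most $(1-3\kappa)|u|$. Both $(1-\eta)|u|$ and $(1-\eta)|w|$ are at least $(1-2\kappa)|u|$. Since $\kappa|u|\ge4$, condition (c) follows.

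*Case $|u|>T$ and $u\in K_\theta$.* If $s(u)=A$, then (b) holds. Otherwise $|u|,|w|\le2A/\kappa$. We then have $\theta\cdot w\le|u|-4$ for a $Y$-bar, and $\theta\cdot u\le|w|-4$ for an $X$-bar. Again (c) follows.

Condition (10) is unchanged when $u,w$ and $X,Y$ are exchanged. The same construction, starting from $u_p^*$, therefore pairs each $w$ with a suitable $u$. Let $\mathcal R_p$ be the union of the two families of pairs. $\square$

### 4.2 The Base Manifold

For each pair of distinct types $a,b$, choose a finite set $\Gamma_{ab}$ of pairs of unit vectors. Include the pairs assigned to bars. Add enough others that, for all $u,u'\in\mathbb R^2$, some $(\theta,\theta')\in\Gamma_{ab}$ satisfies

$$
\theta\cdot u+\theta'\cdot u'\ge(1-\eta/2)(|u|+|u'|). \tag{11}
$$

Keep all vectors belonging to one type pairwise nonparallel.

For each type $a$ take a Euclidean unit disc. Call its center $o_a$ a *site*. For each $(\theta,\theta')\in\Gamma_{ab}$, join the discs $a$ and $b$ by a thin flat strip, modeled on the region between two unit discs whose centers are 3 apart. Attach it so that its axis extends to a geodesic of length 3 which leaves $o_a$ in direction $\theta$ and leaves $o_b$ in direction $\theta'$. Call this geodesic a *core*. A path between two sites must cross two unit radii and at least one strip, so the cores are exactly the shortest such paths.

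Multiply the metric by a factor at least 1, equal to 1 near the cores, which makes every path from the cores to the boundary longer than 10. Cap the boundary components to obtain a smooth closed surface $Z$, with a flat open set in one cap. Form the product $Z\times\mathbb T^{k-2}$ with a flat torus.

Finally we remove all symmetries. In a flat ball over a cap, insert $k+1$ tiny rotationally symmetric bumps with affinely independent centers. Choose each bump to be a component of the set of nonzero curvature, with volume different from that of every other component. An isometry must fix all the centers and the segments joining them, so it is the identity. Call the resulting manifold $(M,g)$. It does not depend on $G$.

Near $(o_a,0)$ use coordinates $(z,\tau)\in\mathbb R^2\times\mathbb R^{k-2}$. Each core $\gamma$, placed at $\tau=0$, has a flat chart around it. For $x=(z,\tau)$ and $x'=(z',\tau')$ near its two ends, let $E_\gamma(x,x')$ be the Euclidean distance in this chart. This is a smooth function. Put $\ell(\tau,\tau')=\sqrt{9+|\tau-\tau'|^2}$. As $x,x'$ approach the ends,

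$$
E_\gamma(x,x')=\ell(\tau,\tau')-\theta\cdot z-\theta'\cdot z'+o(|z|+|z'|). \tag{12}
$$

By compactness, minimizing geodesics between such points are close to cores. Together with (11), this gives

$$
d_M(x,x')=\min_{\gamma\in\Gamma_{ab}}E_\gamma(x,x')\le\ell(\tau,\tau') \tag{13}
$$

for $x,x'$ close enough to $(o_a,0),(o_b,0)$.

**Lemma 7.** *There is $C$ such that every map $f:M\to M$ satisfies $\sup_xd_M(x,fx)\le C\operatorname{dis}f$.*

**Proof.** Otherwise there are maps $f_j$ with $m_j=\sup_xd_M(x,f_jx)>0$ and $\operatorname{dis}f_j=o(m_j)$. Their distortions tend to zero, so a subsequence converges uniformly to an isometry. That isometry is the identity, and hence $m_j\to0$ along the subsequence.

Put $V_j(x)=m_j^{-1}\log_xf_j(x)$, so that $\sup|V_j|=1$. For distinct $x,x'$ joined by a geodesic $\gamma$ shorter than the injectivity radius, first variation gives

$$
\langle V_j(x'),\dot\gamma\rangle-\langle V_j(x),\dot\gamma\rangle\longrightarrow0, \tag{14}
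$$

locally uniformly in $(x,x')$. Cover $M$ by finitely many small balls. For each, choose $k$ nearby points $p_i$ whose distance functions are smooth, with independent gradients, on its closure. Pass to a subsequence along which all $V_j(p_i)$ converge. Then (14), with $x'=p_i$, shows that $V_j$ converges uniformly to a smooth field $V$ with $\sup|V|=1$.

By (14) again, $\langle V,\dot\gamma\rangle$ is constant along geodesics. So $V$ is a nonzero Killing field, and its flow gives nontrivial isometries of $M$. This is a contradiction. $\square$

### 4.3 The Two Perturbed Manifolds

Number the vertices of $G$ from 1 to $n$, and put

$$
\rho_n=n^{-3},\qquad h=n^{-30},\qquad \Lambda=4A+10 .
$$

Place a node of type $a$ belonging to vertex $v$ at $(o_a,\tau)$, with $\tau=(v/n^2,0,\dots,0)$. Distinct nodes are at least $n^{-2}$ apart. Realize each bar $e$ as the straight segment joining its nodes in the chart of its core, and let $|e|$ be its length.

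Give each bar two cylinders of radius $n^{-9}$. Their axes are the subsegments at distances between $\rho_n/4$ and $\rho_n/2$ from its two ends. The cylinders are disjoint for large $n$, and each is determined by its node and its core.

On each cylinder of $e$ take the function $\frac12(\Lambda-c_e)h\,\chi_1\chi_2$. Here $\chi_1\ge0$ is a bump in the axial coordinate with integral 1, and $\chi_2\in[0,1]$ is a transverse cutoff equal to 1 within half the radius. Both are rescalings of fixed smooth functions. Let $\psi_X$ and $\psi_Y$ be the sums of these functions over the $X$-bars and the $Y$-bars, and define

$$
X=(M,(1-\psi_X)^2g),\qquad Y=(M,(1-\psi_Y)^2g).
$$

Both functions satisfy

$$
|\psi|=O(n^{-27}),\qquad|\nabla\psi|=O(n^{-18}),\qquad|\nabla^2\psi|=O(n^{-9}). \tag{15}
$$

Lengths, angles and integrals below refer to $g$. A curve *follows* a cylinder if, at some point inside it, the curve makes an angle at most $n^{-4}$ with the axis.

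**Lemma 8.** *For large $n$, every minimizing geodesic $\xi$ of $Y$ has the following properties. The same holds with $X$ and $Y$ exchanged.*

1. *It follows at most two cylinders. If it follows two, they belong to one bar, $\xi$ stays in the chart of that bar, and its endpoints are within $\rho_n$ of the two nodes.*
2. *We have $\int_\xi\psi_Y\le\sum\frac12(\Lambda-c_e)h+o(h)$, where the sum is over the cylinders of $Y$-bars which $\xi$ follows.*
3. *If its endpoints are within $O(h)$ of the two nodes of an $X$-bar, then $\int_\xi\psi_Y=o(h)$.*

**Proof.** By (15), $\xi$ has curvature $O(n^{-18})$, and each subarc has length at most $1+O(n^{-27})$ times the distance between its ends. Two consequences will be used. First, if $\xi$ follows a cylinder of $e$, then its position and direction stay within $O(n^{-4})$ of those of the line through $e$, for as long as it stays in the chart. Second, by compactness, a subarc whose ends are within $o(1)$ of $(o_a,0)$ and $(o_b,0)$, with $a\ne b$, is $o(1)$-close in $C^1$ to a core.

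*Part 1.* Suppose that $\xi$ follows a cylinder of a bar $e$ with nodes $p,q$, and also a second cylinder. If the two are near the same site, the subarc between them has length $o(1)$, so their axes are parallel up to $o(1)$. If they are near different sites, that subarc is close to a core, whose directions at the two ends are parallel to their axes up to $o(1)$. Different cores at a site are nonparallel. In both cases, therefore, the two cylinders have the same core and the subarc stays in its chart.

The node of the second cylinder is then within $O(\rho_n)$ of the line through $e$. This line has slope $O(1/n)$ in the $\tau$ direction and passes over the two sites at $p$ and $q$. Since $\rho_n=o(n^{-2})$, the node is $p$ or $q$. So the second cylinder is the other cylinder of $e$.

Suppose next that $\xi$ continued past $p$ for an axial distance $3\rho_n/4$. Its subarc from that point to the cylinder at $q$ would have length at least $|e|+\rho_n/4$. By (13), the ends of this subarc are at distance at most $|e|+o(\rho_n)$, which is a contradiction. The same argument applies at $q$.

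*Part 2.* Between its first and last visits to a given cylinder, $\xi$ has length at most $\rho_n$ and turns by $O(n^{-21})$. If it follows the cylinder, the contribution to the integral is therefore at most $(\frac12+o(1))(\Lambda-c_e)h$. Otherwise it spends length $O(n^{-5})$ there, and the contribution is $O(hn^{-2})$. There are $O(n)$ cylinders.

*Part 3.* The curve is $C^1$-close to a core joining the two types of the $X$-bar. Any cylinder it follows has that core, and so belongs to an $X$-bar. Apply Part 2. $\square$

In particular, $d_X$ and $d_Y$ lie between $d_M-O(h)$ and $d_M$.

### 4.4 Detection and Rejection

**Proposition 3.** *Let $n$ be large. If $G$ is 3-colorable, then $2d_{\mathcal{GH}}(X,Y)\le(\Lambda+\zeta)h$. Otherwise $2d_{\mathcal{GH}}(X,Y)>(\Lambda+3\zeta)h$.*

**Proof.** *Suppose that $G$ is 3-colorable.* Let $Q_p$ be the closed ball of radius $\rho_n$ about the node $p$. In the coordinates at $p$, relate $(hu,\tau)$ to $(hw,\tau)$ whenever $(u,w)\in\mathcal R_p$ and at least one of these two points lies in $Q_p$. Also relate every point outside $\bigcup Q_p$ to itself. This is a correspondence, and related points are within $Ah$ of each other.

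For related pairs $(x,y)$ and $(x',y')$, we claim that

$$
d_X(x,x')-d_Y(y,y')\le(\Lambda+o(1))h. \tag{16}
$$

Take a minimizing geodesic of $Y$ from $y$ to $y'$. If it follows at most one cylinder of a $Y$-bar, Lemma 8 bounds the left side of (16) by $(2A+\Lambda/2+1+o(1))h\le\Lambda h$.

Otherwise it follows both cylinders of a $Y$-bar $e$, with core $\gamma$ and vectors $\theta,\theta'$. Then $y\in Q_p$ and $y'\in Q_q$ for the nodes $p,q$ of $e$. So the two pairs come from some $(u,w)\in\mathcal R_p$ and $(u',w')\in\mathcal R_q$. Lemma 8 gives

$$
d_Y(y,y')\ge E_\gamma(y,y')-(\Lambda-c_e)h-o(h).
$$

It remains to show that $d_M(x,x')\le E_\gamma(y,y')+c_eh+o(h)$. If the maximum in (9) is its first term, smoothness of $E_\gamma$ gives

$$
E_\gamma(x,x')-E_\gamma(y,y')=h\big(\theta\cdot(w-u)+\theta'\cdot(w'-u')\big)+o(h)\le c_eh+o(h).
$$

If it is the second term, choose a core $\tilde\gamma$ satisfying (11). By (12) and (9),

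$$
E_{\tilde\gamma}(x,x')-E_\gamma(y,y')\le c_eh-\tfrac12\eta h(|u|+|u'|)+o(h)(1+|u|+|u'|)\le c_eh+o(h).
$$

In either case (13) proves (16). The opposite difference is bounded in the same way, using the $X$-bars.

*Suppose that $2d_{\mathcal{GH}}(X,Y)\le(\Lambda+3\zeta)h$.* Choose $f:X\to Y$ with at most this distortion. As a map of $M$ it has distortion $O(h)$, so by Lemma 7 it moves points by $O(h)$. For each node $p$, write the planar coordinate of $f(p)$ as $hw_p$, with $|w_p|=O(1)$. The changes in the $\tau$ coordinates affect $\ell(\tau,\tau')$ only by $O(h/n)$.

Let $e$ be a $Y$-bar with nodes $p,q$ and vectors $\theta,\theta'$. By Lemma 8(3), $d_X(p,q)\ge|e|-o(h)$. The straight segment from $f(p)$ to $f(q)$ crosses both cylinders of $e$ where $\chi_2=1$, so

$$
d_Y(fp,fq)\le|e|-h(\theta\cdot w_p+\theta'\cdot w_q)-(\Lambda-c_e)h+o(h).
$$

Hence $\theta\cdot w_p+\theta'\cdot w_q\le c_e+3\zeta+o(1)$.

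For an $X$-bar we have $d_X(p,q)\le|e|-(\Lambda-c_e)h$. On the other hand, (12), (13) and Lemma 8(3) give

$$
d_Y(fp,fq)\ge|e|-h(|w_p|+|w_q|)-o(h).
$$

Hence $-|w_p|-|w_q|\le c_e+3\zeta+o(1)$. For large $n$, the vectors $w_p$ thus solve the perturbed system in (S), and $G$ is 3-colorable. $\square$

**Theorem 2.** *For every $k\ge3$ there are $D$ and $\varepsilon_0>0$ such that the following holds for all constants $C,\alpha>0$. Unless P = NP, no polynomial time algorithm, given $(r,\nu)$-clouds of $X,Y\in\mathcal M(k,D)$, always returns a number between*

$$
d_{\mathcal{GH}}(X,Y)-C(r+\nu)^\alpha\qquad\text{and}\qquad(1+\varepsilon_0)\,d_{\mathcal{GH}}(X,Y)+C(r+\nu)^\alpha .
$$

**Proof.** By (15), the metrics of $X$ and $Y$ converge to $g$ in $C^2$. Their curvatures and diameters are uniformly bounded, and their volumes are bounded below. By Cheeger's lemma [16], so are their injectivity radii. One fixed rescaling, which we suppress, places them all in some $\mathcal M(k,D)$.

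All fixed choices in the construction can be made with rational parameters and standard cutoff functions. In a fixed atlas, the metrics are then uniformly Lipschitz and can be evaluated in polynomial time to any inverse polynomial precision.

Let $\sigma=n^{-b}$, where $b>30/\alpha$ is a fixed integer. Take grids of mesh $\sigma^4$ in the charts, and join grid points at coordinate distance at most $\sigma^2$ in some chart. Freezing the metric coefficients gives edge weights which exceed the true distances by an amount between 0 and $O(\sigma^4)$. A minimizing geodesic can be followed with $O(\sigma^{-2})$ edges, so shortest paths give all distances up to $O(\sigma^2)$. We obtain $(\sigma,\sigma)$-clouds of $X$ and $Y$ in polynomial time.

The permitted additive error is now $o(h)$. Take $\varepsilon_0=\zeta/(2\Lambda)$. By Proposition 3, for large $n$ the output of the algorithm is below $(\Lambda+2\zeta)h/2$ exactly when $G$ is 3-colorable. $\square$

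## 5 Extensions and Conclusions

### 5.1 Extensions

The best polynomial time factor remains unknown: the constant $\varepsilon_0$ in Theorem 2 is very small, and we do not claim that 2 is optimal. Theorem 1 includes surfaces, but Theorem 2 does not, because the construction stores its nodes along a third direction. Manifolds with boundary are not covered, since Lemma 2 uses both the degree of a map and the prolongation of short geodesics. Finally, the constants in the enumeration are large, and a practical implementation would require further work.

### 5.2 Conclusions

For closed connected manifolds of fixed dimension and bounded geometry, the recognition inequality of [14] can be replaced by one with factor $2+\varepsilon$, quadratic sampling error and a polynomial time algorithm. In dimensions three and higher, for suitable fixed bounds, the problem has no polynomial time approximation scheme unless P = NP.
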